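# Singular Crossings in ODE Models with Time-Varying Parameters: a Sharp Generic Bound and Criteria for Global Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank test for an ODE model with time-varying parameters returns $s$ independent symmetries, and hence an $s$-dimensional family of explanations of the same output. The test works where the unknown input reconstructability matrix is invertible. This paper asks what the output determines *globally* when the trajectory crosses the set on which that matrix is singular.

The models are smooth, affine in the unknown inputs, in canonical form, and without known inputs. The trajectories are *regular*: their inputs are smooth, and their crossings are transversal and non-resonant. We prove that, for a generic true trajectory, any regular trajectory with the same output, however distant, has at most $s$ crossings that it does not share with the true one. The bound is attained for every $s\ge1$.

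Suppose also that an auxiliary system on the singular set separates the true crossing points from all others, and that no crossing has exponent $-1$. Then every false regular explanation has at most $s$ crossings. Thus $s+1$ crossings single out the state and all the parameters, although the crossing times are not measured. Under a nondegeneracy condition on the input fields and outputs, this holds for a generic drift with no more outputs than time-varying parameters. We apply the results to range-only navigation and to neurons with an unknown synaptic conductance.

## Highlights

1. A sharp bound on the unshared crossings of all regular trajectories that reproduce the output of a generic regular one.
2. A criterion, computed by Lie derivatives on the singular set, under which $s+1$ crossings give global uniqueness within a generic set of trajectories.
3. Validity of that criterion for a generic drift in nondegenerate models where the rank test identifies nothing but the outputs.
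4. Generic uniqueness among *all* integrable inputs for conductance models that satisfy a separation condition.

# 1. Introduction

A time-varying parameter is a whole unknown function, and it can compensate for errors in the other unknowns of an ODE model. Martinelli [1], building on [2], describes this compensation. His algorithm returns an observability codistribution $\mathcal O$, and each vector of $\mathcal O^\perp$ gives a change of state and unknown input that preserves the output. He also asks what external information would remove the ambiguity, and answers when $s=\dim\mathcal O^\perp$ equals one.

The formulas of [1] contain the inverse of a matrix $\mu$, the unknown input reconstructability matrix. They are used on open sets where this inverse exists. However, trajectories that cross the hypersurface $\det\mu=0$ transversally form an open set, and a crossing can carry information. In the model $\dot y=\theta+y\,w(t)$, the constant $\theta$ fails the rank test, yet $\theta=\dot y$ whenever $y=0$.

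In general the crossings cannot be seen in the output. A false explanation may cross at other times, at distant states, or not at all. This suggests the question studied here: *how many crossings can a false explanation of the data have?*

The earlier work closest to this question has three limitations.

- The rank tests of [1–4] and the symmetry formulation of [5] are local and describe generic points of the state space. The elimination method of [6] concerns unknown functions of the state, not of time.
- Busvelle and Gauthier [7] require identification of one unknown function from every experiment. This property is generic with three or more outputs, but not with one or two. That leaves open what one output determines along particular experiments.
- The theory of singular tracking [8–10] studies the existence, multiplicity and smoothness of inputs that follow a prescribed signal through a singular point. The compatibility condition at such a point is classical there. To our knowledge, this theory does not show that the conditions at successive crossings are independent, or deduce global identifiability from them.

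This paper makes three contributions.

1. Generically, a regular explanation has at most $s$ crossings not shared with the true trajectory, and this is sharp (Section 3).
2. A separation criterion turns the bound into global uniqueness. It holds for a generic drift under a nondegeneracy assumption (Section 4).
3. For a class of conductance models, generic uniqueness holds among all integrable inputs (Section 5).

Several tools are borrowed. Counting more equations than unknowns follows Aeyels [11] and Sontag [12]. One step is a version of Sussmann's universal input theorem [13]. Lemma A.1 is the usual device for singularities of the first kind [14]. The auxiliary system uses the equivalent control of sliding mode theory [15].

Section 2 gives the definitions and a case study, which is continued in Sections 3 and 4. Section 6 concludes, and the longer proofs are in the appendices.

# 2. Basic definitions

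## 2.1 System characterization

We consider

$$\dot x=f(x,w)=g^0(x)+\sum_{j=1}^m g^j(x)\,w_j,\qquad y=h(x)\in\mathbb R^p, \tag{1}$$

with $C^\infty$ data on an open set $\mathcal X\subset\mathbb R^n$. The $w_j$ are the time-varying parameters, or unknown inputs. Constant parameters are components of $x$. Set

$$G=[g^1\cdots g^m],\quad \tilde h=(h_1,\dots,h_m)^T,\quad \mu=\nabla\tilde h\;G,\quad d=\det\mu,\quad \mathcal S=\{d=0\}.$$

We assume that the *singular set* $\mathcal S$ is nowhere dense, so that the system is in canonical form in the sense of [1]. To reach this form, one may append to $h$ time derivatives of the outputs that do not involve $w$.

The time derivative of $\tilde h$ is

$$v=F(x,w)=F_0(x)+\mu(x)w,\qquad F_0=\mathcal L_{g^0}\tilde h.$$

Outside $\mathcal S$, eliminating $w$ gives

$$\dot x=\hat g^0+\sum_{i=1}^m\hat g^i v_i,\qquad [\hat g^1\cdots\hat g^m]=G\mu^{-1},\qquad \hat g^0=g^0-G\mu^{-1}F_0. \tag{2}$$

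By *observable functions* we mean the $h_j$ and their iterated Lie derivatives along $\hat g^0,\dots,\hat g^m$. Their gradients span the codistribution $\mathcal O$ of [1].

We assume that $\dim\mathcal O^\perp=s$ on an open dense set. This is automatic for analytic models on a connected $\mathcal X$. It also holds when $p=m$, since then $\mathcal O$ is spanned by the $\nabla h_j$ and $s=n-m$.

## 2.2 Trajectories and crossings

Fix $T>0$. A *trajectory* is a pair $\gamma=(x_0,w)$, with $w\in C^\infty([0,T],\mathbb R^m)$, whose solution exists on $[0,T]$. Trajectories form an open subset of a separable Fréchet space. A set of them is *meagre* if it is a countable union of nowhere dense sets, and *residual* if its complement is meagre. "Generic" means outside a meagre set.

A *rival* of $\gamma$ is a trajectory $\gamma'$ with the same output. Primes always refer to the rival.

Let $b(x,v)=\operatorname{adj}\mu(x)\,(v-F_0(x))$, where adj denotes the adjugate. Then

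$$d(x)\,w-b(x,v)=\operatorname{adj}\mu(x)\,\big(F(x,w)-v\big), \tag{3}$$

and both sides vanish along a trajectory. First-order variations $\xi,\chi,\delta v$ of $x,w,v$ therefore satisfy

$$\dot\xi=f_x\xi+G\chi,\qquad d\,\chi+\Theta\,\xi=\operatorname{adj}\mu\;\delta v,\qquad \Theta:=\operatorname{adj}\mu\;F_x. \tag{4}$$

For $\delta v=0$ we obtain $\chi=-\Theta\xi/d$, which is the unknown input symmetry ${}^u\chi$ of [1].

A *crossing* is a time at which $d(x(t))=0$. It is *simple* if $\dot d\neq0$ there. At a simple crossing $\operatorname{adj}\mu$ has rank one. We write it as $r\ell^T$, so that $\mu r=0$, $\ell^T\mu=0$ and $\dot d=\ell^T\dot\mu\,r$. The *exponent* of the crossing is

$$\kappa=-\frac{\operatorname{tr}(\Theta G)}{\dot d}=-\frac{\ell^TF_xGr}{\dot d}. \tag{5}$$

With $w$ and $r$ frozen, these formulas give

$$(1+\kappa)\,\dot d=\ell^T\mathcal L_{[f,\,Gr]}\tilde h. \tag{6}$$

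**Definition 2.1.** A crossing is *regular* if it lies in $(0,T)$, is simple, and is non-resonant, meaning that $\kappa\notin\{1,2,3,\dots\}$. A trajectory is regular if all its crossings are regular.

Regular trajectories have finitely many crossings and form an open set.

## 2.3 The sliding system

**Definition 2.2.** A point of $\mathcal S$ is a *sliding point* if the matrix $\nabla(h_1,\dots,h_{m-1},d)\,G$ is invertible there. Equivalently, $\ell_m\ne0$ and $\nabla d\,Gr\neq0$.

Where that matrix is invertible, there are unique vector fields $\bar g^\alpha=\delta^\alpha_0g^0+Ga^\alpha$, $\alpha=0,\dots,m-1$, such that

$$\mathcal L_{\bar g^\alpha}d=0,\qquad \mathcal L_{\bar g^\alpha}h_i=\delta^\alpha_i\quad(1\le i<m).$$

They describe the *sliding system*, in which one unknown input is spent on keeping the state in $\mathcal S$. For $m=1$ it is the ODE without inputs

$$\dot x=\bar g^0=g^0-\frac{\mathcal L_{g^0}d}{\mathcal L_{g^1}d}\;g^1.$$

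**Definition 2.3.** The *signature functions* are $h_1,\dots,h_p$ and their iterated Lie derivatives along the $\bar g^\alpha$. The *signature* of a sliding point is the list of their values there.

Regular trajectories never slide. The sliding system serves only to compute signatures.

## 2.4 Definition of the case study

We modify the unicycle of [1]. The vehicle has polar coordinates $(\rho,\phi)$, heading $\theta$ and unknown constant speed $a>0$. It moves in a current of unknown constant strength $c>0$, directed along the polar axis. Its steering $w(t)$ is unknown, and only the range $\rho>0$ is measured:

$$\dot\rho=a\cos(\theta-\phi)+c\cos\phi,\qquad \dot\phi=\frac{a\sin(\theta-\phi)-c\sin\phi}{\rho},\qquad \dot\theta=w. \tag{7}$$

The state is $(\rho,\phi,\theta,a,c)$. Take $h_1=a\cos(\theta-\phi)+c\cos\phi$ and $h_2=\rho$. Then $\mathcal O$ is spanned by $\nabla h_1$ and $\nabla h_2$, so $s=3$.

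Here $d=-a\sin(\theta-\phi)$. A crossing occurs when the vehicle points at the origin or directly away from it.

# 3. The number of crossings of a rival

## 3.1 The bound

**Definition 3.1.** Let $\gamma$ and $\gamma'$ be regular rivals. A crossing $t_*$ of $\gamma'$ is *shared* with $\gamma$ if:

1. $t_*$ is also a crossing of $\gamma$;
2. the two exponents are equal;
3. if $x(t_*)$ is a sliding point, then $x'(t_*)$ is a sliding point with the same signature.

**Theorem 3.2.** *For every system as in Section 2.1 there is a meagre set $\mathcal N$ of trajectories with the following property. If $\gamma\notin\mathcal N$ is regular, then every regular rival of $\gamma$ has at most $s$ crossings that are not shared with $\gamma$.*

The proof is in Appendix A. A rival has $s$ free constants, and each of its crossings imposes equations on them. If those equations respond to a perturbation of the true input, they use up one constant. If they do not, a blow-up at the crossing shows that it is shared.

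The set $\mathcal N$ is chosen once for all rivals. No bound is placed on their distance from $\gamma$, their inputs, or their number of crossings.

## 3.2 Sharpness

**Proposition 3.3.** *For every $s\geq1$ there is a polynomial system with a nonempty open set of regular trajectories, each of which has a regular rival with exactly $s$ unshared crossings.*

*Proof.* Take

$$\dot V=z_1+(E-V)w,\qquad \dot z_i=z_{i+1}\ (i<s),\qquad \dot z_s=\dot E=0,\qquad y=(V,E^2).$$

Then $\dim\mathcal O^\perp=s$ where $E\neq0$. Consider the trajectories along which $V$ avoids $E$ and $V+E$ has exactly $s$ zeros, all simple and interior. They form an open set. It is nonempty because $V$ can be prescribed freely away from $E$.

Put $E'=-E$. Let $z_1'$ be the polynomial of degree less than $s$ that equals $\dot V$ at those zeros. Then $w'=(\dot V-z_1')/(E'-V)$ is smooth. The resulting rival has $s$ simple crossings of exponent $0$, while the true trajectory has none. ◀

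## 3.3 Illustration on the case study

Every trajectory of (7) has rivals without crossings. Choose any $c'>0$, any $\phi'(0)$, and any $a'>c'+\max|\dot\rho|$. The first equation of (7) determines $\theta'-\phi'\in(0,\pi)$ as a function of $\phi'$ and $t$. The other two equations then give $\phi'$ and $w'$.

Uniqueness among all trajectories is therefore impossible here. Theorem 3.2 says that, generically, a regular rival with four crossings must share one of them.

# 4. Global identifiability

## 4.1 Separating crossings

**Lemma 4.1.** *Suppose that two regular rivals have a crossing at the same time and the same state, and that its exponents satisfy $\kappa\kappa'\neq1$. Then the two trajectories coincide.*

The proof is in Appendix B.

Call a regular crossing *separating* if $\kappa\neq-1$ and it occurs at a sliding point whose signature belongs to no other sliding point. The condition on $\kappa$ is needed: in $\dot x=w$, $y=x^2$, every exponent is $-1$, and $-x$ is always a rival.

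Let $\mathcal G$ be the set of regular trajectories outside $\mathcal N$ whose crossings are all separating.

**Theorem 4.2.** *Let $\gamma\in\mathcal G$.*

1. *Every regular rival $\gamma'\ne\gamma$ has at most $s$ crossings.*
2. *If $\gamma$ has at least $s+1$ crossings, it has strictly more crossings than any other regular trajectory with its output. Moreover, no other element of $\mathcal G$ has that output.*

*Proof.* A regular rival with more than $s$ crossings shares one, by Theorem 3.2. At that time the signatures agree, and hence so do the states. Also $\kappa\kappa'=\kappa^2\neq1$, so Lemma 4.1 gives $\gamma'=\gamma$.

For the last assertion, let $\gamma'\in\mathcal G$ have the same output, and apply statement 1 with the roles of $\gamma$ and $\gamma'$ exchanged. ◀

The next lemma is used to show that $\mathcal G$ is large.

**Lemma 4.3.** *Suppose that $\nabla d\neq0$ on $\mathcal S$, and let $U\subset\mathcal S\times\mathbb R^m$ be open and dense. The trajectories whose crossings are all interior and simple, with $(x,w)\in U$, form an open dense set.*

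*Proof.* Openness is clear. For fixed $w$ and $t$, the map $x_0\mapsto x(t)$ is a local diffeomorphism. By Sard's theorem, almost every $x_0$ therefore gives only interior simple crossings.

Near such a trajectory, the map to the value of $(x,w)$ at a given crossing is continuous. It is also open, because one can add a constant to $w$ and integrate from a nearby point of $\mathcal S$ at the crossing time. The preimage of $U$ is thus open and dense. There are finitely many crossings, so the conclusion follows. ◀

## 4.2 As many outputs as time-varying parameters

**Theorem 4.4.** *Let $p=m$. Fix $g^1,\dots,g^m$ and $h$, and fix which components of $x$ are constant parameters. Assume that:*

- *$\nabla d\ne0$ on $\mathcal S$, and sliding points are dense in $\mathcal S$;*
- *on $\mathcal S$, the Jacobian of $h$ with respect to the non-constant components has rank $m$.*

*Consider the drifts $g^0$ that keep the parameters constant, with the Whitney $C^\infty$ topology. For a residual set of these drifts, $\mathcal G$ is residual in the space of all trajectories. Within $\mathcal G$, a trajectory with at least $n-m+1$ crossings is determined by its output.*

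The proof is in Appendix C.

**Remark 4.5.** The assumptions hold, for example, when $m=1$, $h=x_1$ and $g^1=(x_2,1,0,\dots,0)^T$, with any number of further states and parameters. The rank test then finds only $x_1$ observable.

**Remark 4.6.** Trajectories with many crossings exist when $T$ is small. Near a sliding point, $h_1,\dots,h_{m-1}$ and $d$ can be prescribed as functions of time. Take $d=\varepsilon\cos(N\pi t/T)$ with $\varepsilon$ small. The resulting $N$ simple crossings persist under perturbation.

## 4.3 Illustration on the case study

In (7) every point of $\mathcal S$ is a sliding point. Put $\iota=\cos(\theta-\phi)=\pm1$. The sliding system is

$$\dot\rho=\iota a+c\cos\phi,\qquad \dot\phi=\dot\theta=-\frac{c\sin\phi}{\rho}.$$

Along it,

$$P:=\rho\ddot\rho=c^2\sin^2\phi,\qquad \dot P=-\frac{2c\cos\phi}{\rho}\,P.$$

If $\sin\phi\neq0$, the signature therefore determines $\rho$, $c^2\sin^2\phi$, $c\cos\phi$ and $\iota a$. With angles taken modulo $2\pi$, these give the state up to the reflection $(\phi,\theta)\mapsto(-\phi,-\theta)$. Together with $w\mapsto-w$, this reflection preserves the model, the output and the exponents.

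Equation (6) gives $(1+\kappa)\dot d=\iota ac\sin\phi/\rho$, and $\dot d$ is a non-constant affine function of $w$. Hence $\kappa\notin\{-1,1,2,\dots\}$ on an open dense subset of $\mathcal S\times\mathbb R$. Theorem 3.2 and Lemmas 4.1 and 4.3 now give the following.

**Corollary 4.7.** *For a residual set of trajectories of (7), every regular rival with at least four crossings is the true trajectory or its mirror image.*

Suppose, then, that the vehicle lines up with the origin four times along such a trajectory. The regular explanation of the range with the most crossings gives the true speed and current strength, and the true path up to reflection.

# 5. Neuron with an unknown synaptic conductance

Consider

$$\dot V=A(V,z)-w(t)\,(V-E),\qquad \dot z=Z(V,z),\qquad y=V. \tag{8}$$

The reversal potential $E$ is known. The vector $z$ ranges over an open subset of $\mathbb R^s$ and contains the hidden variables and the unknown constants. The rank test finds no component of $z$ observable.

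Here $\mathcal S=\{V=E\}$, and $G$ vanishes on $\mathcal S$. Every exponent is $0$ and there are no sliding points, so a different signature is needed.

## 5.1 Identifiability analysis

The *clamp signature* of $z$ consists of the values at $z$ of $A(E,\cdot)$ and of its iterated Lie derivatives along $Z(E,\cdot)$ and $\partial_VZ(E,\cdot)$.

**Theorem 5.1.** *Suppose that distinct points $z$ have distinct clamp signatures. Outside a meagre set, a regular trajectory of (8) with at least $s+1$ crossings is the only solution with its output, even among solutions whose input is merely integrable.*

The proof is in Appendix D.

As an example, take the FitzHugh–Nagumo model

$$\dot V=V-\tfrac13V^3-R-w\,(V-E),\qquad \dot R=q_1V+q_2-q_3R,\qquad q_1\neq0.$$

Here $z=(R,q_1,q_2,q_3)$ and $s=4$. The clamp signature gives $R$, $q_1E+q_2-q_3R$, $q_1$ and $q_1q_3$, which determine $z$. Generically, five transversal passages of $V$ through $E$ therefore determine $R(t)$, the three constants and the whole conductance $w(t)$.

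## 5.2 The number $s+1$ cannot be lowered

Take $E=0$ and

$$A=z_1^{s+1}+\sum_{i=2}^s z_i\,z_1^{i-2},\qquad \dot z_1=1,\qquad \dot z_i=0\quad(i\ge2).$$

Along a trajectory, $A$ is a polynomial $P(t)$. It equals $(t+\zeta)^{s+1}$, where $\zeta=z_1(0)$, plus an arbitrary polynomial of degree at most $s-2$. The clamp signature is the list of derivatives of $P$, and it determines $z$.

Suppose that a regular trajectory has exactly $s$ crossings $t_1,\dots,t_s$, and that $\zeta>0$. Set

$$\zeta'=-\zeta-\frac2s\sum_it_i,\qquad \tilde P=P+(s+1)(\zeta'-\zeta)\prod_i(t-t_i).$$

The three leading coefficients of $\tilde P$ are those of $(t+\zeta')^{s+1}$. So $\tilde P$ comes from a different hidden state. The input $w'=w+(\tilde P-P)/V$ is smooth and gives the same output.

Such trajectories form a nonempty open set. To construct one, choose $P$ with $s-1$ sign changes in $(0,T)$. Then choose $V$ with simple zeros $t_i$ that interlace them, and with $\dot V(t_i)=P(t_i)$.

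# 6. Conclusion

**First contribution.** The number $s$ computed in [1] has a global meaning. For a generic regular trajectory, it bounds the unshared crossings of every regular rival, and the bound is sharp.

**Second contribution.** When its crossings are separating, a generic regular trajectory with more than $s$ of them is the regular explanation that crosses most often. This selects it without any external measurement.

**Third contribution.** In conductance models with distinct clamp signatures, every rival is forced to cross. Generically, $s+1$ crossings then give uniqueness among all integrable inputs.

Outside Section 5, we have not treated rivals with rough inputs or with tangential or resonant crossings. We have not treated measurement noise either.

The conclusions of [1] about its viral models are unaffected. There $d$ equals $-T_UV(\delta-\rho)$ for HIV and $\gamma pS(A+I)$ for Covid-19. Neither vanishes along positive trajectories, provided that $\delta\neq\rho$ in the first case.

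# Appendix A. Proof of Theorem 3.2

When one crossing is studied, we translate it to $t=0$. We let $k$ be the least non-negative integer greater than its exponent.

## A.1 An operator at a crossing

Set

$$H\chi(t)=\int_0^1\chi(\lambda t)\,d\lambda,\qquad Q\eta(t)=\frac{\eta(t)-\eta(0)}t=H\dot\eta(t).$$

The operator $H$ is bounded on $C^k$, and $Q$ is bounded from $C^{k+1}$ to $C^k$. On $J_\varepsilon=[-\varepsilon,\varepsilon]$ we measure $\chi$ by the $C^k[-1,1]$ norm of $\sigma\mapsto\chi(\varepsilon\sigma)$.

**Lemma A.1.** *Let $K$ be a matrix of rank at most one, whose trace $\kappa<k$ is not a positive integer.*

*(a) $I-KH$ is invertible on $C^k[-1,1]$ and on $C^k[-1,0]$.*

*(b) Let $M,G,\Theta,d$ be smooth in $t$, with $d(0)=0\neq\dot d(0)$ and $K=-\Theta G/\dot d$ at $t=0$. Define $\xi$ by $\dot\xi=M\xi+G\chi$ and $\xi(0)=0$. For small $\varepsilon$, the operator $\chi\mapsto(d\chi+\Theta\xi)/t$ is invertible on $C^k(J_\varepsilon)$, with inverse bounded uniformly in $\varepsilon$.*

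*Proof.* (a) The matrix $K$ is similar to a triangular one with diagonal $(\kappa,0,\dots,0)$. So it suffices to treat $I-\kappa H$.

This operator multiplies the $j$th Taylor coefficient at $0$ by $1-\kappa/(j+1)\ne0$. On the $k$th derivative it acts as $I-\kappa H_{k+1}$, where

$$H_a\chi(t)=\int_0^1\lambda^{a-1}\chi(\lambda t)\,d\lambda.$$

The inverse of $I-\kappa H_{k+1}$ on $C^0$ is $I+\kappa H_{k+1-\kappa}$. This is checked on monomials and extended by density.

(b) We have $\xi/t=H(M\xi+G\chi)$ and $\|\xi\|=O(\varepsilon)\|\chi\|$. Each smooth coefficient is within $O(\varepsilon)$ of its value at $0$. The operator is therefore $\dot d(0)(I-KH)+O(\varepsilon)$. ◀

## A.2 Continuation through a crossing

**Lemma A.2.** *Let a trajectory have a regular crossing at $0$. For each small $\varepsilon$ there are $C^1$ functions*

$$\tau\in\mathbb R,\qquad x_\times\in\mathcal S,\qquad x_+\in\mathcal X,\qquad \Gamma\in\mathbb R$$

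*of $(x_-,v)\in\mathbb R^n\times C^{k+2}(J_{2\varepsilon})$. They are defined near the base point $\big(x(-\varepsilon/2),F(x,w)\big)$ and have the following properties.*

*(a) Consider any sufficiently close trajectory, with state $x_-$ at time $-\varepsilon/2$ and with $F(x,w)=v$. It crosses at time $\tau$ and state $x_\times$, it has state $x_+$ at time $\varepsilon/2$, and it satisfies $\Gamma=0$.*

*(b) Suppose that $\delta\Gamma=0$ at the base point in a direction $(\delta x_-,\delta v)$. Then (4) has a solution on $J_\varepsilon$ with*

$$\chi\in C^k,\qquad \xi(-\varepsilon/2)=\delta x_-,\qquad \delta x_\times=\xi(0)+\dot x(0)\,\delta\tau.$$

*Proof.* Near $x(0)$ the set $\mathcal S$ is a hypersurface. For $x_\times\in\mathcal S$ and $W\in C^k(J_\varepsilon)$, solve $\dot X=f(X,W)$ with $X(0)=x_\times$. Consider the equation

$$W\,Q[d(X)]=Q\big[b(X,v(\tau+\cdot))\big] \tag{9}$$

in $C^k(J_\varepsilon)$. It is $C^1$ in $(W,\tau,x_\times,v)$, because translation is $C^1$ from $\mathbb R\times C^{k+2}$ to $C^{k+1}$. By (3), its derivative in $W$ at the given trajectory is the operator of Lemma A.1(b). The implicit function theorem gives $W=W(\tau,x_\times,v)$.

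Define

$$x_\pm=X(\pm\varepsilon/2-\tau),\qquad \Gamma=r^Tb(x_\times,v(\tau)).$$

The derivatives of (9) in $\tau$ and $x_\times$ are restrictions of smooth functions that do not depend on $\varepsilon$. The corresponding derivatives of $W$ are therefore bounded uniformly in $\varepsilon$. Hence, for fixed $v$,

$$\delta x_-=\delta x_\times-\dot x(0)\,\delta\tau+O(\varepsilon)\big(|\delta x_\times|+|\delta\tau|\big).$$

Since $\dot x(0)$ is transversal to $\mathcal S$, we can solve for $(\tau,x_\times)$ in terms of $(x_-,v)$.

A nearby trajectory, translated by its crossing time, satisfies $W\,d(X)=b$, with both sides zero at $0$. It therefore solves (9) and has $\Gamma=0$. This proves (a).

For (b), note that $b(x_\times,v(\tau))$ lies in $\ker\mu(x_\times)$ and vanishes at the base point. Its variation is thus a multiple of $r$, and it vanishes when $\delta\Gamma=0$. Differentiating (9) then gives

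$$d\,\delta W+\Theta\,\delta X=\operatorname{adj}\mu\;(\delta v+\dot v\,\delta\tau).$$

Along the given trajectory, $d\,\dot w+\Theta\dot x=\operatorname{adj}\mu\;\dot v$. So $\xi=\delta X-\dot x\,\delta\tau$ and $\chi=\delta W-\dot w\,\delta\tau$ have the stated properties. ◀

## A.3 Counting equations

**Lemma A.3.** *Let $\mathcal P$ be a set of pairs of trajectories. Suppose that for each $(\gamma,\gamma')\in\mathcal P$ there is a map $\mathcal E$ into $\mathbb R^{n+1}$, defined near $(\gamma,x_0')$, such that:*

- *$\mathcal E$ is $C^1$ for some $C^l$ norm on the input;*
- *its differential at $(\gamma,x_0')$ is onto;*
- *it vanishes on all sufficiently close pairs of $\mathcal P$.*

*Then the first members of the pairs in $\mathcal P$ form a meagre set.*

*Proof.* Choose a finite-dimensional space $\Lambda$ of smooth variations of $\gamma$ such that the differential is onto when restricted to $\Lambda\times\mathbb R^n$. This remains true on a neighbourhood of a product $\mathcal B\times B$ of small closed balls about $\gamma$ and $x_0'$.

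Project the zeros of $\mathcal E$ in $\mathcal B\times B$ to $\mathcal B$. The image is closed, because $B$ is compact. It meets each translate of $\Lambda$ inside the projection of a $C^1$ manifold of dimension $\dim\Lambda-1$, which has measure zero. So the image is nowhere dense.

The space of pairs is second countable. Countably many of these constructions therefore cover $\mathcal P$. ◀

Fix a countable family $\Psi$ of smooth functions $\psi(x,x')$, each defined on an open subset of $\mathcal X\times\mathcal X$. We require it to contain $0$, $d(x)$, and $\varphi(x)-\varphi(x')$ for every signature function $\varphi$.

Let $\gamma,\gamma'$ be regular rivals. Let $t_1<t_2<\cdots$ be the crossings of $\gamma'$, and put $t_0=0$. A smooth variation $\chi$ of $w$ is *admissible for $t_j$* if it vanishes near $[0,t_{j-1}]$.

An admissible $\chi$ determines $\xi$, with $\xi(0)=0$, and $\delta v=F_x\xi+\mu\chi$. Equation (4) along $\gamma'$, with the same $\delta v$, then determines $(\xi',\chi')$ for $t<t_j$, vanishing near $[0,t_{j-1}]$.

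We call $\chi$ *matched* if $\chi'$ extends to a $C^k$ function on $t\le t_j$, where $k$ corresponds to the exponent $\kappa'$. Its *displacement* is then

$$\big(\xi+\dot x\,\delta\tau,\ \xi'+\dot x'\,\delta\tau\big),\qquad \delta\tau=-\nabla d(x')\,\xi'/\dot d', \tag{10}$$

evaluated at $t_j$. This is the first-order motion of the two states at the rival's crossing time.

The crossing $t_j$ is *locked* if both of the following hold:

- every admissible variation is matched;
- whenever $\psi\in\Psi$ vanishes at $(x(t_j),x'(t_j))$, its gradient annihilates every displacement.

At a locked crossing the displacements form a linear subspace $\mathcal D\subset\mathbb R^{2n}$. In particular, $\mathcal D$ is closed.

**Proposition A.4.** *Outside a meagre set of regular trajectories $\gamma$, every regular rival has at most $s$ crossings that are not locked.*

*Proof.* **Step 1: generically, all observable functions agree at $x_0$ and $x_0'$.**

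Suppose that they do not. Take an initial interval on which neither trajectory crosses, and a shortest iterated Lie derivative that differs somewhere on it. It has the form $\mathcal L_{\hat g^\alpha}\varphi$, where $\varphi(x)=\varphi(x')$ throughout the interval.

Differentiate this last identity using (2). We find an $i\geq1$ such that

$$\mathcal L_{\hat g^i}\varphi(x)\neq\mathcal L_{\hat g^i}\varphi(x')$$

on a subinterval. Choose rational times $a_1<\dots<a_{n+1}$ in its interior, and set

$$\mathcal E_j=\varphi(x(a_j))-\varphi(x'(a_j)).$$

Here $x'$ is computed from $x_0'$ by (2), with $v=F(x,w)$.

Take a variation of $w$ concentrated just before $a_j$, whose integral is the $i$th column of $\mu^{-1}(x(a_j))$. It leaves the earlier equations unchanged. As its support shrinks, the variations of the two states tend to $\hat g^i(x(a_j))$ and $\hat g^i(x'(a_j))$. So it changes $\mathcal E_j$ to first order.

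These variations give a triangular Jacobian with nonzero diagonal. Apply Lemma A.3 to each of the countably many choices of $\varphi$, $i$ and the times.

**Step 2: counting the crossings.**

Discard the meagre set of Step 1. Also discard the trajectories that start outside the open dense set where $\dim\mathcal O^\perp=s$. Suppose that a remaining regular $\gamma$ has a regular rival with $s+1$ unlocked crossings.

Choose observable functions $\varphi_1,\dots,\varphi_{n-s}$ with independent gradients at $x_0$. At the $i$th of the unlocked crossings, choose $\psi_i\in\Psi$ vanishing there and an admissible $\chi_i$ such that either $\chi_i$ is not matched, or $\nabla\psi_i$ does not annihilate its displacement.

There are countably many choices of the $\varphi_i$, the $\psi_i$ and the indices of the crossings. Fix one choice. Let $\mathcal P$ consist of the pairs for which it is available.

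Given a pair in $\mathcal P$, apply Lemma A.2 at each crossing of $\gamma'$. Take the intervals $J_{2\varepsilon}$ disjoint, and so short that each $\chi_i$ vanishes up to the end of the preceding interval. Starting from $x_0'$, alternate the flow of (2) with the maps $x_-\mapsto x_+$. Then $\tau$, $x_\times$ and $\Gamma$ at every crossing become $C^1$ functions of $(\gamma,x_0')$. Each depends on $w$ only up to the end of its own interval.

At the $i$th selected crossing, use the equation $\Gamma=0$ if its derivative along $\chi_i$ is nonzero. Otherwise, Lemma A.2(b) shows that $\chi_i$ is matched and that the derivative of $(x(\tau),x_\times)$ is its displacement. In that case use

$$\psi_i(x(\tau),x_\times)=0.$$

Either way, the chosen equation has nonzero derivative along $\chi_i$ and zero derivative along $\chi_{i+1},\dots,\chi_{s+1}$.

Add the $n-s$ equations $\varphi_i(x_0)=\varphi_i(x_0')$. They do not involve $w$, and their differential in $x_0$ is onto. We now have $n+1$ equations with a block triangular, surjective differential. All nearby pairs of $\mathcal P$ satisfy them, by Lemma A.2(a). Lemma A.3 completes the proof. ◀

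## A.4 Locked crossings are shared

Place a locked crossing at $t=0$. Write $\operatorname{adj}\mu'=r'\ell'^T$ and $K'=-\Theta'G'/\dot d'$ there, so that $K'r'=\kappa'r'$.

Let $\beta$ be smooth and zero on $(-\infty,-1]$, and put $B(\sigma)=\int_{-1}^\sigma\beta$. For $e\in\mathbb R^m$ and small $\varepsilon$, the variation

$$\chi(t)=\varepsilon^{-1}\beta(t/\varepsilon)\,e$$

is admissible, and hence matched. Thus $u_\varepsilon(\sigma)=\varepsilon\chi'(\varepsilon\sigma)$ belongs to $C^k[-1,0]$. Equation (4) gives

$$d'\chi'+\Theta'\xi'=\operatorname{adj}\mu'\,(\mu\chi+F_x\xi). \tag{11}$$

In the variable $\sigma=t/\varepsilon$, write this as $L_\varepsilon u_\varepsilon=R_\varepsilon$.

**The limit operator.** Use the norm $\|\eta\|_*=|\eta(0)|+\|Q\eta\|_{C^k}$. It is dominated by the $C^{k+1}$ norm, and $\|\sigma u\|_*=\|u\|_{C^k}$. We have

$$\xi'(\varepsilon\sigma)=G'(0)\int_{-1}^\sigma u_\varepsilon+O(\varepsilon)\|u_\varepsilon\|_{C^k}\qquad\text{in }C^{k+1}.$$

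Therefore $L_\varepsilon=L_0+O(\varepsilon)$ as operators from $C^k$ to this norm, where

$$L_0u=\dot d'\Big(\sigma u-K'\int_{-1}^\sigma u\Big).$$

Since $QL_0=\dot d'(I-K'H)$, Lemma A.1(a) shows that $L_0$ is bounded below. Consequently, whenever the right-hand sides converge in $C^{k+1}$, the solutions converge in $C^k$ to the unique solution of the limit equation.

**An unsolvable equation.** There is a smooth $B_0$, zero on $(-\infty,-1]$, for which $L_0u=B_0r'$ has no $C^k$ solution. Indeed, a solution is parallel to $r'$. So $\int_{-1}^\sigma u=Ur'$, where

$$\dot d'\,(\sigma\dot U-\kappa'U)=B_0,\qquad U(-1)=0,\qquad U\in C^{k+1}.$$

If $\kappa'=0$, take $B_0(0)\neq0$. Otherwise take a nonzero bump $B_0\ge0$ supported in $(-1,0)$. Then $U$ is a nonzero multiple of $|\sigma|^{\kappa'}$ near $0$, which is not $C^{k+1}$.

**The true trajectory also crosses.** As $\varepsilon\to0$,

$$\varepsilon R_\varepsilon\to\beta\,\big(\ell'^T\mu(0)e\big)\,r'.$$

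Take $\beta=B_0$ and apply the convergence statement to $\varepsilon u_\varepsilon$. It follows that $\ell'^T\mu(0)e=0$ for every $e$. So $x(0)\in\mathcal S$. This crossing of $\gamma$ is simple, and we may normalize so that $\ell=\ell'$.

**The exponents agree.** Now $\operatorname{adj}\mu'\,\mu$ vanishes at $t=0$, so $R_\varepsilon$ itself converges for every $e$. For $e=r$, the identities $\mu(0)r=0$ and $\dot d=\ell^T\dot\mu r$, together with (5), give

$$R_\varepsilon\to\dot d\,(\sigma\beta-\kappa B)\,r'.$$

On the other hand,

$$L_0\big((\dot d/\dot d')\,\beta r'\big)=\dot d\,(\sigma\beta-\kappa'B)\,r'. \tag{12}$$

Thus $(\kappa'-\kappa)Br'$ is in the range of $L_0$. Taking $B=B_0$ gives $\kappa'=\kappa$.

**The signatures agree.** Take $B(0)=1$ and any $e$. Then $\xi(0)\to Ge$ and $\xi'(0)\to G'e'$, where $e'$ is the integral of $\lim u_\varepsilon$. Hence $\mathcal D$ contains a vector

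$$(\zeta,\zeta')=(Ge+\vartheta\dot x,\ G'e'+\vartheta\dot x'),\qquad \vartheta=\lim\delta\tau.$$

It satisfies

$$\nabla d(x')\zeta'=0,\qquad \nabla d(x)\zeta=0,\qquad \nabla\tilde h(x)\zeta=\nabla\tilde h(x')\zeta'. \tag{13}$$

The first identity follows from (10). The second holds because $d(x)\in\Psi$ and the crossing is locked. For the third, the variations of $\tilde h$ along the two trajectories both vanish initially and both have derivative $\delta v$. The time shift adds $\vartheta v$ to each.

Suppose that $x(0)$ is a sliding point. For $e=r$, equation (12) gives $e'=(\dot d/\dot d')r'$. Since $\nabla d(x)\,Gr\neq0$, the second identity in (13) gives $\vartheta\neq0$. The first then gives $\nabla d(x')\,G'r'\neq0$. Also $\ell_m'=\ell_m\ne0$. So $x'(0)$ is a sliding point.

Now take $e=a^\alpha-\delta^\alpha_0w(0)$, with $a^\alpha$ as in Section 2.3. The second identity in (13) gives $\vartheta=\delta^\alpha_0$, and hence $\zeta=\bar g^\alpha(x)$. The other two identities show that $\zeta'$ satisfies the equations that define $\bar g^\alpha(x')$. Thus

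$$\big(\bar g^\alpha(x),\bar g^\alpha(x')\big)\in\mathcal D,\qquad \alpha=0,\dots,m-1.$$

Because the crossing is locked, equality of a signature function $\varphi$ at the two points implies equality of every $\mathcal L_{\bar g^\alpha}\varphi$. The outputs agree, so by induction the signatures agree.

Every locked crossing is therefore shared. Theorem 3.2 follows from Proposition A.4. ◀

# Appendix B. Proof of Lemma 4.1

Place the common crossing at $0$, and put $\xi=x'-x$ and $\chi=w'-w$. Subtract the two copies of (1), and the two copies of $d\,w=b$. Near $0$ this gives

$$\dot\xi=M\xi+G(x')\chi,\qquad d(x')\,\chi+\tilde\Theta\,\xi=0,\qquad \xi(0)=0.$$

Here $M$ and $\tilde\Theta$ are smooth in $t$, and $\tilde\Theta(0)=\Theta(x(0),w(0))$.

Differentiating at $0$ gives $(\dot d'I+\Theta G)\chi(0)=0$. If $\chi(0)\neq0$, then $\dot d'$ is a nonzero eigenvalue of $-\Theta G$, so $\dot d'=\kappa\dot d$. By symmetry $\dot d=\kappa'\dot d'$. This contradicts $\kappa\kappa'\neq1$.

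Hence $\chi(0)=0$ and $\dot d'=\dot d$. Lemma A.1(b) gives $\chi=0$ near $0$.

At an endpoint of the maximal interval of agreement, the states and inputs still agree by continuity. Agreement extends past a non-crossing time by (2), and past a crossing by the argument just given. It therefore holds on $[0,T]$. ◀

# Appendix C. Proof of Theorem 4.4

We use the multijet transversality theorem [16, Chapter II, Theorem 4.13]. Given a submanifold of the space of pairs of jets at distinct points, the maps whose pairs of jets are transversal to it form a residual set. If the codimension exceeds $2n$, those maps avoid it.

The set of sliding points does not depend on $g^0$. Moreover, $\bar g^0=\Pi g^0$, where $\Pi$ projects along the image of $G$ onto the common kernel of $\nabla h_1,\dots,\nabla h_{m-1},\nabla d$.

At a sliding point $x$, choose a vector $Y$ with zero parameter components and with $\ell^T\nabla h\,Y\ne0$. This is possible by the rank assumption. Since $\ell^T\mu=0$,

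$$\ell_m\,\nabla h_m\,\Pi Y=\ell^T\nabla h\,Y\neq0.$$

Consider pairs of jets of $g^0$ at distinct sliding points $x,x'$ such that $\bar g^0(x)\ne0$ and

$$\mathcal L^i_{\bar g^0}h_m(x)=\mathcal L^i_{\bar g^0}h_m(x'),\qquad i=1,\dots,2n. \tag{14}$$

These equations are independent. To see this, choose a function $\eta$ with $\eta(x)=0$ and $\mathcal L_{\bar g^0}\eta(x)=1$. Add $\lambda\eta^{i-1}Y$ to $g^0$ near $x$. The first $i-1$ equations are unchanged, while the left side of the $i$th changes by $\lambda(i-1)!\,\nabla h_m\Pi Y$.

These pairs of jets thus form a submanifold of codimension $2n+2$, which a generic drift avoids. For such a drift, each sliding point with $\bar g^0\neq0$ has a signature that belongs to no other sliding point.

At a fixed sliding point, the conditions

$$\bar g^0\ne0,\qquad \ell^T\mathcal L_{[g^0,Gr]}h\neq0$$

are open and dense in $g^0$. For density, add near that point a multiple of $Y$ for the first condition, and a multiple of $d(\cdot)\,Y$ for the second. Impose both conditions on a countable dense set of sliding points. For a generic drift they then hold on an open dense subset of $\mathcal S$.

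At each point of this subset, the right side of (6) is a nonzero affine function of $w$. It is constant along the lines $w+\lambda r$, whereas $\dot d$ is not. Hence $\dot d\neq0$ and $\kappa\notin\{-1,1,2,\dots\}$ for a dense set of $w$.

The pairs $(x,w)$ that give separating crossings therefore contain an open dense subset of $\mathcal S\times\mathbb R^m$. Lemma 4.3 shows that $\mathcal G$ is residual, and Theorem 4.2 applies with $s=n-m$. ◀

# Appendix D. Proof of Theorem 5.1

Let $(z',w')$ give the same output, with $w'$ integrable. The equation $\dot z'=Z(V,z')$ shows that $z'$ is smooth. Almost everywhere,

$$(V-E)\,w'=A(V,z')-\dot V.$$

Integrability forces the right side to vanish at the simple zeros of $V-E$. So $w'$ agrees almost everywhere with a smooth function. It defines a regular rival with the same crossings as the true trajectory.

Add to $\Psi$ the differences $\varphi(z)-\varphi(z')$ of all clamp signature functions. By Proposition A.4, outside a meagre set at least one crossing is locked. Place it at $t=0$.

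Let $\eta$ be a smooth function that vanishes until after the preceding crossing, or near the initial time if there is none. Regard $\eta$ as a variation of $V$. Define $\delta z$ and $\delta z'$, with zero initial values, by

$$\frac{d}{dt}\delta z=Z_z\,\delta z+Z_V\,\eta$$

along the two trajectories.

The corresponding variation of $w$ is smooth at $0$ exactly when

$$\dot\eta=(A_V-w)\eta+A_z\,\delta z\qquad\text{at }t=0.$$

We can enforce this by adding to $\eta$ a bounded multiple of $t\,\beta(t/\varepsilon)$, where $\beta$ is a bump with $\beta(0)=1$. This changes $\eta$ uniformly by $O(\varepsilon)$. After a cutoff beyond the crossing, the variation of $w$ is admissible. The matched variation of the rival has the same $V$-component.

Since $\mathcal D$ is closed, for every such $\eta$ it contains the vector with zero $V$-components and with $z$-components

$$\delta z(0)-\frac{\eta(0)}{\dot V(0)}\,Z(E,z),\qquad \delta z'(0)-\frac{\eta(0)}{\dot V(0)}\,Z(E,z').$$

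First take narrow bounded bumps with $\eta(0)=-\dot V(0)$. Then take narrow non-negative bumps of integral one, supported just before $0$. In the limit, $\mathcal D$ contains

$$\big(Z(E,z),Z(E,z')\big)\qquad\text{and}\qquad\big(Z_V(E,z),Z_V(E,z')\big).$$

At the crossing, $A(E,z)=\dot V=A(E,z')$. Because the crossing is locked, induction gives equality of the clamp signatures. Thus $z(0)=z'(0)$. Uniqueness for $\dot z=Z(V,z)$ gives $z'=z$ throughout, and then $w'=w$ almost everywhere. ◀
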